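# The Hinge Loss Beats Every Linear Smoother on High Dimensional Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin (2002) asked whether the tightness of the hinge loss, as a bound on the misclassification loss, gives the support vector machine a real advantage. His comparison with penalized least squares suggested that the answer depends on the smoothness of the conditional class probability. We show that on high dimensional designs it does not. Let the labels be generated from a latent Gaussian process through an arbitrary symmetric link. Suppose that the design points have nearly equal leverage and that none has much influence on another. Then the tuned support vector machine has a strictly smaller limiting error than every classifier that thresholds a linear function of the labels. This class includes penalized least squares with any kernel, kernel smoothing, and nearest neighbor rules. The inputs need not be Gaussian, independent, or even random, and the decision boundary need not be linear. The result covers the usual Gaussian kernel machine when the boundary is a random polynomial of any degree $\ell$ in $d$ binary variables and the sample size is of order $d^\ell$. We compute both limiting errors exactly.

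Key Words: Hinge loss, linear smoother, method of regularization, Gaussian process, approximate message passing.

## 1 Introduction

In binary classification one observes labels $y_i\in\{-1,1\}$ at inputs $x_i$, and predicts a new label by the sign of a fitted function $f$. The method of regularization takes $f$ to minimize

$$\sum_i V(y_if(x_i))+\lambda\|f\|_Q^2 \tag{1}$$

over the Hilbert space with reproducing kernel $Q$. The hinge loss $V(z)=(1-z)_+$ gives the support vector machine (SVM). The square loss $(1-z)^2$ gives penalized least squares, and the loss $-z$ gives kernel smoothing.

Lin (2002) showed that all these losses are Fisher consistent, and that up to equivalence the hinge loss is the tightest convex upper bound of the misclassification loss. He left open whether it classifies better. In his simulations with a tuned Gaussian kernel, the square loss won when the conditional probability was smooth and the hinge loss won when it had a jump. He conjectured that the comparison is governed by the complexity of the function that each loss estimates.

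The risk bounds of Zhang (2004) and Bartlett, Jordan, and McAuliffe (2006) do not order the actual errors of two procedures. Neither does the worst case optimality of the hinge loss shown by Ben-David, Loker, Srebro, and Sridharan (2012). Exact limiting errors are known for linear classifiers with Gaussian inputs. See Liu (2019), Aubin, Krzakala, Lu, and Zdeborová (2020), and Taheri, Pedarsani, and Thrampoulidis (2020). Aubin et al. found the hinge loss far ahead of the square loss for noiseless labels. Taheri et al. constructed optimal losses that depend on the link, and found that for a standard logistic link tuned least squares is within 0.3 percent of the best convex loss. A general comparison therefore has almost no room for slack.

Less is known about nonlinear boundaries. For sample sizes polynomial in the dimension there are exact results for the square loss (Ghorbani, Mei, Misiakiewicz, and Montanari, 2021; Xiao et al., 2022). For the SVM there are the nonrigorous calculations of Dietrich, Opper, and Sompolinsky (1999) and Opper and Winther (2000).

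In this paper we prove that the tuned SVM is strictly better than all linear smoothers, for every link and every design that satisfies two conditions on its covariance matrix. The statement is of the kind that Chernoff and Savage (1958) proved for rank tests. We know of no published result that orders these procedures over all links, or that gives an exact limiting error of the Gaussian kernel SVM at every polynomial sample size.

The proof uses an iteration of the type introduced by Ma and Ping (2017) and Rangan, Schniter, and Fletcher (2019). Dudeja, Lu, and Sen (2023) and Wang, Zhong, and Fan (2024) analyzed such iterations for nearly deterministic $N\times N$ matrices by the method of moments, assuming off-diagonal entries of order $N^{-1/2+\epsilon}$. We give a short argument from the Poincaré inequality that needs no rate.

Section 2 describes the model. Section 3 states the main results, and section 4 applies them to the Gaussian kernel. Section 5 states the limit theorem on which they rest. Section 6 contains a discussion, and the proofs are in section 7.

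## 2 The model and some examples

For each $N$ let $x_1,\dots,x_N$ be given points of an input space, which may change with $N$. Let $T(\cdot)$ be a centered Gaussian process, and put $T_i=T(x_i)$ and $K_{ij}=E\,T_iT_j$. Given $T$, the labels are independent with

$$P(y_i=1\mid T)=[1+\eta(T_i)]/2 .$$

The *link* $\eta:\mathbb R\to[-1,1]$ is any measurable odd function that is nonnegative on $(0,\infty)$ and not almost everywhere zero. Thus the Bayes rule is $\operatorname{sign}[T(x)]$. The link need not be continuous or monotone.

The training set is a uniformly random subset of $n$ of the points, independent of $(T,y)$, and $n/N\to\alpha\in(0,1)$. The risk $R$ of a procedure is the expected proportion of the other $N-n$ labels that it misclassifies. For i.i.d. inputs this is the usual expected generalization error, averaged over $T$.

A *linear rule* predicts $y_i$ by $\operatorname{sign}(w_{i0}+\sum_jw_{ij}y_j)$, with the sum over the training set. The weights may depend in any way on the inputs, the choice of training set, $K$ and $\eta$.

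We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. We make two assumptions.

1. $\|K\|$ is bounded, $\max_{i,j}|K_{ij}-\delta_{ij}|\to0$, and the empirical distribution of the eigenvalues of $K$ converges to a law $H$ that is not a point mass.
2. For every $v>0$, with $g(v)=\int(t+v)^{-1}dH(t)$,
$$\sum_{i,j}\big[(K+vI)^{-1}-g(v)I\big]_{ij}^4=o(N).$$

Assumption 1 implies $\int t\,dH=1$. Assumption 2 concerns the ridge smoother $K(K+vI)^{-1}$. It says that most points have about the same leverage, and that most rows have no large off-diagonal entry. For random inputs it is enough that the assumptions hold in probability, as one sees by conditioning and passing to subsequences.

**Example 2.1** *Linear boundaries.* Let $x_i=\Sigma^{1/2}\zeta_i\in\mathbb R^d$. The coordinates of the $\zeta_i$ are i.i.d. from a fixed law with mean 0, variance 1 and all moments finite. Suppose $\|\Sigma\|$ is bounded, $\operatorname{tr}\Sigma=d$, the spectral distribution of $\Sigma$ converges, and $N/d$ has a limit in $(0,\infty)$. Take $T(x)=x^\top\beta$ with $\beta\sim N(0,I/d)$.

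**Example 2.2** *Polynomial boundaries.* Let the $x_i$ be i.i.d. uniform on $\{-1,1\}^d$. Fix $\ell\ge1$, put $M=\binom d\ell$, and suppose $N/M$ has a limit in $(0,\infty)$. Take $T(x)=\sum_{|I|=\ell}\beta_Ix_I$, where $x_I$ is the product of the coordinates in $I$ and the $\beta_I$ are i.i.d. $N(0,1/M)$.

**Example 2.3** *A deterministic design.* Let $N\equiv1\pmod 4$ be prime and let the inputs be the integers modulo $N$. Let $T$ be the stationary process for which $\sqrt N(K-I)_{ij}$ is the Legendre symbol of $i-j$.

**Proposition 2.1** *Assumptions 1 and 2 hold in these three examples.*

## 3 Comparison of the hinge loss with linear rules

The limiting errors are described by a scalar problem. Let $T$ and $G$ be standard normal variables with correlation $\rho\in(0,1)$, and let $Y$ be generated from $T$ through the link. Put $m=E[YT]\in(0,\sqrt{2/\pi}\,]$. The error of the rule $\operatorname{sign}(G)$ is

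$$r(\rho)=\tfrac12-E\Big[\eta(T)\Big\{\Phi\big(\rho T/\sqrt{1-\rho^2}\big)-\tfrac12\Big\}\Big],$$

which is strictly decreasing in $\rho$.

For the square loss let $h(z)=z$. For the hinge loss let $h(z)=\max\{-1,\min(z,1)\}$. In either case $E[Gh(\sigma G)]$ increases from 0 past $m\rho$, so there is a unique $\sigma>0$ with $E[Gh(\sigma G)]=m\rho$. Define

$$\tau=Eh'(\sigma G),\qquad q=E[Y-h(\sigma G)]^2,\qquad \theta=\frac{m^2(1-\rho^2)}{\tau q}.$$

These are continuous functions of $\rho$. Gaussian integration by parts gives

$$\sigma\tau=m\rho,\qquad E[\{Y-h(\sigma G)\}G]=0,\qquad E[\{Y-h(\sigma G)\}T]=m(1-\rho^2). \tag{2}$$

For the square loss, $\tau=1$, $q=1-m^2\rho^2$ and $\theta<1$.

**Lemma 3.1** *For the hinge loss, every link and every $\rho\in(0,1)$,*

$$\tau/3\le q\le 1-Eh(\sigma G)^2<1-m^2\rho^2\qquad\text{and}\qquad\theta\le3/\pi<1 .$$

The design enters through the equations

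$$\rho^2=1+v-1/g(v),\qquad q(\rho)\,g(v)=\alpha m^2 . \tag{3}$$

**Lemma 3.2** *For the square loss, (3) has a unique solution $(v_0,\rho_0)$ in $(0,\infty)\times(0,1)$. For the hinge loss it has a solution $(v_1,\rho_1)$ with $\rho_1>\rho_0$.*

Fix such solutions, and for each loss define

$$c=\theta/(1-\rho^2),\qquad \nu=(1-\theta)/c>0 .$$

For the square loss $\nu$ equals $\nu_0=(1-m^2)/m^2$. For the hinge loss we denote the two values by $c_1$ and $\nu_1$.

**Theorem 3.1** *Under assumptions 1 and 2, every sequence of linear rules satisfies $\liminf R\ge r(\rho_0)$. Penalized least squares with kernel $K$ and $\lambda=\nu_0$ has $R\to r(\rho_0)$.*

We identify a kernel with its matrix on the $N$ points. Say that $Q$ is *of type $\nu$* if $Q=Q_0+Q_1$, where both terms are positive semidefinite and:

- $\|Q_0\|$ is bounded and $\|Q_0-K-\nu I\|_F^2=o(N)$;
- the range of $Q_1$ has dimension $o(N)$, and on it $\sum_i|w_i|\ge\gamma\sqrt N\|w\|$ for a fixed $\gamma>0$.

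The simplest case is $Q=K+\nu I$. No bound on $\|Q_1\|$ is required. Our main result is the following.

**Theorem 3.2** *Under assumptions 1 and 2, for every link, the SVM with a kernel of type $\nu_1$ and $\lambda\to1/(4c_1)$ satisfies*

$$R\to r(\rho_1)<r(\rho_0).$$

**Remark 3.1** The role of the hinge loss comes from an identity. The number $-u$ is a subgradient of $2(1-y\,\cdot)_+$ at $f$ exactly when

$$f=\omega+u,\qquad u=y-h(\omega)\qquad\text{for some }\omega. \tag{4}$$

At the tuning in Theorem 3.2, $\omega$ plays the part of the leave-one-out prediction. So the SVM is driven by the residual of the clipped prediction, and least squares by that of the unclipped one. Since $|y|=1$, clipping can only reduce a residual, whatever the link. The same clipping appears in the modified Huber loss of Zhang (2004). The bound $\theta\le3/\pi$ shows that the required tuning always exists with $\nu_1>0$.

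## 4 The Gaussian kernel

We now take the procedure used in practice: the SVM with kernel $\exp\{-\kappa\|x-x'\|^2/(2d)\}$ and two tuning parameters $(\kappa,\lambda)$.

**Corollary 4.1** *Suppose either that $x_i\in\mathbb R^d$ and $K_{ij}=x_i^\top x_j/d$ satisfies assumptions 1 and 2, or that the model is Example 2.2. For every link there are $\kappa,\lambda>0$ such that the Gaussian kernel SVM has $R\to r(\rho_1)<r(\rho_0)$.*

*Suppose instead that $(\kappa,\lambda)$ minimizes the number of errors on $n'$ randomly held out training points, where $n'\to\infty$ and $n'=o(n)$. Let the search be over finite grids that become dense in $(0,\infty)^2$ and have $e^{o(n')}$ elements. Then $\limsup R\le r(\rho_1)$.*

The second procedure knows nothing about the link, the covariance of the inputs, or the degree of the boundary. It still beats every linear rule that knows all three.

**Remark 4.1** The gain can be large. In Example 2.2 the Marchenko–Pastur equation reads $1-vg(v)=\rho^2\lim M/N$, so (3) becomes

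$$\rho^2q(\rho)/(1-\rho^2)=m^2a,\qquad a=\lim n/M .$$

For noiseless labels, $m=\sqrt{2/\pi}$ and $r(\rho)=\pi^{-1}\arccos\rho$. For the hinge loss we then have $m(1-\rho)=E[|G|(1-\sigma|G|)_+]$, which gives $q\le\tau=O(\sqrt{1-\rho})$. Hence $r(\rho_1)=O(1/a)$ as $a\to\infty$, while $r(\rho_0)$ is of order $a^{-1/2}$. Aubin et al. (2020) found these orders for linear boundaries and Gaussian inputs.

## 5 Some asymptotic results

Assumptions 1 and 2 are in force in this section. Let $W=(W_1,\dots,W_N)$ consist of independent standard normal vectors of fixed dimension. An array $Z=(Z_1,\dots,Z_N)$ of random vectors of fixed dimension *has limit* $\bar Z$ if

$$\frac1N\sum_i|EF(Z_i)-EF(\bar Z)|\to0$$

for all bounded Lipschitz $F$. The array is *Lipschitz* if it is a Lipschitz function of $W$ in Euclidean norm, with a constant independent of $N$.

A sequence of random matrices $X$ with uniformly bounded operator norms is *flat* if $E\sum_{i,j}X_{ij}^4=o(N)$. This implies $\sum_iE\max_jX_{ij}^2=o(N)$. Flatness is preserved by sums, transposition, and multiplication by bounded diagonal matrices.

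Let $\mathcal A$ consist of the matrices $a(K)$ with $a$ continuous, and call $a(K)$ centered if $\int a\,dH=0$. Given a Lipschitz array $Z$ with a limit, let $\mathcal D$ consist of the matrices $\operatorname{diag}F(Z_i)$ with $F$ bounded and Lipschitz. Call such a matrix centered if $EF(\bar Z)=0$. A *chain* of length $k\ge0$ is a product $A_0D_1A_1\cdots D_kA_k$ of centered $A_j\in\mathcal A$ and centered $D_j\in\mathcal D$.

**Lemma 5.1** *Every chain $X$ is flat. If $D,D'\in\mathcal D$ and at least one of them is centered, then $\|E[DXD']\|_F^2=o(N)$.*

Now define vectors $z^1,\dots,z^k\in\mathbb R^N$ successively by

$$z^j=a_j(K)\varphi^j,\qquad \varphi^j_i=\varphi_j(W_i,z^1_i,\dots,z_i^{j-1}). \tag{5}$$

Here each $a_j(K)$ is centered, and each $\varphi_j$ is smooth and odd with bounded first and second derivatives. Let $\bar W$ be standard normal. Let $\bar z$ be a centered normal vector independent of $\bar W$, with covariance defined recursively by

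$$E\bar z^j\bar z^l=\Big(\int a_ja_l\,dH\Big)E\bar\varphi^j\bar\varphi^l,\qquad\bar\varphi^j=\varphi_j(\bar W,\bar z^1,\dots,\bar z^{j-1}). \tag{6}$$

**Lemma 5.2** *Suppose each $\partial\varphi_j/\partial z^l$ has mean zero at $(\bar W,\bar z)$. Then $(W,z)$ is a Lipschitz array with limit $(\bar W,\bar z)$.*

The coordinates of $z$ are odd Lipschitz functions of $W$, so they have mean zero and uniformly subgaussian tails. The convergence therefore extends to continuous $F$ of polynomial growth.

## 6 Summary and discussion

Under assumptions 1 and 2, the smoothness of the link does not decide between the hinge loss and the square loss. After tuning, the hinge loss is better for every link. The square loss cannot catch up by a change of kernel or penalty, as long as the resulting rule is linear in the labels.

The result has limits. Risks are averaged over the latent process, the classes are symmetric, and the kernel must agree with the covariance of the process in the sense of section 3. Assumption 1 excludes a fixed smooth process in a fixed dimension, so there is no conflict with Lin's simulations. Some restriction on the model is to be expected, since Mai and Liao (2019) obtained optimality properties of the square loss for mixtures of two Gaussian classes. We do not know whether equal leverage can be dropped, and we do not claim that our tuning is the best one for the SVM.

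## 7 Proofs

The letter $C$ denotes constants independent of $N$. We use Schur's inequality $\|A\circ B\|\le\|A\|\max_iB_{ii}$ for positive semidefinite $B$, and the general bound $\|A\circ B\|\le\|A\|\|B\|$.

**Proof of Proposition 2.1:** In Example 2.3, $(K-I)^2=I-\mathbf 1\mathbf 1^\top/N$. So $H$ is uniform on $\{0,2\}$, and the entries of $(K+vI)^{-1}-g(v)I$ are $O(N^{-1/2})$.

In the other two examples $K_{ij}=\psi_i^\top\psi_j/M$ for i.i.d. centered vectors $\psi_i\in\mathbb R^M$, with $M=d$ in Example 2.1. The inequalities of Rosenthal and Bonami give $E|a^\top\psi_1|^k\le C_k\|a\|^k$ and $E|K_{ij}-\delta_{ij}|^6=O(N^{-3})$. Hence $\max|K_{ij}-\delta_{ij}|\to0$ in probability. Also

$$\operatorname{Var}(\psi_1^\top A\psi_1/M)\le C\|A\|^2/d. \tag{7}$$

This is standard in Example 2.1. In Example 2.2 the variance is $M^{-2}\sum_{U\ne\emptyset}(\sum_{I\triangle J=U}A_{IJ})^2$. Each inner sum has $O(d^{\ell-1})$ terms and $\|A\|_F^2\le M\|A\|^2$, so (7) follows from Cauchy–Schwarz.

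We use two published facts for $N$ proportional to $M$. First, if the population covariance is bounded with a convergent spectral distribution, (7) implies that the sample spectral distribution converges to the corresponding Marchenko–Pastur law (Bai and Zhou, 2008). That law is not a point mass. Second, consider i.i.d. centered isotropic vectors whose one dimensional marginals have bounded eighth moments and whose largest squared norm is $O(M)$. Their sample covariance has bounded norm with probability tending to one (Tikhomirov, 2018). We apply this to $\zeta_i$ or $\psi_i$. Assumption 1 follows.

Let $L=(K+vI)^{-1}$ and $A=(vI+\sum_{j>2}\psi_j\psi_j^\top/M)^{-1}$. The leading $2\times2$ block of $vL$ is the inverse of $I+(\psi_i^\top A\psi_j/M)_{i,j\le2}$. Thus $|L_{12}|\le|\psi_1^\top A\psi_2|/(vM)$, and $EL_{12}^4=O(N^{-2})$. By (7), $L_{11}-L_{22}\to0$ in probability. Exchangeability and $N^{-1}\operatorname{tr}L\to g(v)$ give assumption 2. ∎

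**Proof of Lemma 3.1:** Put $\omega=\sigma G$. The factors $Y-h(\omega)$ and $h(\omega)-\omega$ never have opposite signs. By (2), therefore, $E[\{Y-h(\omega)\}h(\omega)]\ge0$. Hence

$$1-q=2E[\{Y-h(\omega)\}h(\omega)]+Eh(\omega)^2\ge Eh(\omega)^2>\{E[Gh(\omega)]\}^2=m^2\rho^2 .$$

Let $\bar\eta(z)=E(Y\mid\omega=z)=E\eta(\rho z/\sigma+\sqrt{1-\rho^2}\,Z)$, with $Z$ standard normal. This function is odd. Differentiating the normal density shows that it is Lipschitz with constant

$$L=\sqrt{2/\pi}\,\frac{\rho}{\sigma\sqrt{1-\rho^2}} .$$

So $|\bar\eta(z)|\le\min(1,L|z|)$. By (2), $E[\omega\bar\eta(\omega)]=E[\omega h(\omega)]$, which forces $L\ge1$.

On the event $|\omega|<1$, which has probability $\tau$,

$$E[\{Y-h(\omega)\}^2\mid\omega]=1-2\omega\bar\eta(\omega)+\omega^2\ge\max\{(1-|\omega|)^2,\;1-(2L-1)\omega^2\}.$$

Both bounds decrease in $|\omega|$. On this event $|\omega|$ has a decreasing density, so it is stochastically smaller than a uniform variable. Thus $q/\tau\ge\max(1,4-2L)/3$.

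It follows that $L^2q/\tau\ge2/3$. This is clear for $L\ge\sqrt2$. For $1\le L\le\sqrt2$ it follows from $L^2(2-L)-1=(L-1)(1+L-L^2)\ge0$. Finally, $\sigma\tau=m\rho$ gives $\theta=2\tau/(\pi L^2q)\le3/\pi$. ∎

**Proof of Lemma 3.2:** Since $H$ is nondegenerate with mean 1, we have $1/(1+v)<g(v)<1/v$ and $-g'(v)>g(v)^2$. So the first equation in (3) defines a strictly decreasing function $\rho(v)\in(0,1)$, and

$$(1-\rho^2)g=1-vg. \tag{8}$$

For the square loss, $qg=\int(1-m^2+m^2t)(t+v)^{-1}dH$. This decreases strictly from a value at least $m^2$ to 0, which gives $v_0$.

For the hinge loss, Lemma 3.1 gives $qg<\alpha m^2$ at $v_0$. It also gives $q\ge m^2(1-\rho^2)$ and $3q^2\ge m^2(1-\rho^2)$. By (8), $qg=(1-vg)q/(1-\rho^2)$. Now let $v\downarrow0$, so that $1-vg\to1-H(\{0\})>0$. If $H(\{0\})=0$, the first bound gives $\liminf qg\ge m^2$. Otherwise $\rho\to1$, and the second bound gives $qg\to\infty$. In both cases there is a root $v_1\in(0,v_0)$. ∎

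**Proof of Lemma 5.1:** The functions $1$ and $(t+v)^{-1}$, $v>0$, span a dense subspace of the continuous functions on a compact interval of $[0,\infty)$. So chains of length 0 are flat by assumption 2. Suppose that all chains of length at most $k$ are flat.

Let $X$ have length $k$. By transposition we may assume that $D$ is centered. Fix a unit vector $a$. The derivative of $(XD'a)_i$ with respect to the $j$th entry of one diagonal factor is $L_{ij}(L'a)_j$. Here $L$ is the chain preceding that factor and $L'$ is the product following it. The diagonal entries form a Lipschitz array, so the Gaussian Poincaré inequality gives

$$\operatorname{Var}[(XD'a)_i]\le C\sum_LE\max_jL_{ij}^2 .$$

The right side does not depend on $a$. By Cauchy–Schwarz it bounds, up to a constant, the squared norm of row $i$ of $E[(D-ED)XD']$. Its sum over $i$ is $o(N)$. Since also $\|ED\|_F^2=o(N)$, the second assertion holds for length $k$.

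Now let $X=A_0D_1X'$ have length $k+1$. We have just shown that $\|EX\|_F\le C\|E[D_1X']\|_F=o(\sqrt N)$, so $EX$ is flat. The Gaussian inequality $E|F-EF|^4\le CE\|\nabla F\|^4$ gives

$$\sum_{i,j}E|X_{ij}-EX_{ij}|^4\le C\sum E\|(L\circ L)(L'\circ L')\|_F^2\le C\sum E\|L'\circ L'\|_F^2 .$$

The last two sums run over the factorizations $X=LD_lL'$. Each $L'$ is a shorter chain, so the bound is $o(N)$. ∎

**Proof of Lemma 5.2:** The Lipschitz property is clear. We use induction on the depth of (5), that is, the length of its longest sequence of vectors each depending on the previous one. Depth 0 is trivial.

Let $W'$ be an independent copy of $W$, and put $W^{(s)}=sW+\sqrt{1-s^2}\,W'$. As in Chatterjee (2009), we use the identity

$$\operatorname{Cov}(F_1(W),F_2(W))=\int_0^1E\langle\nabla F_1(W^{(s)}),\nabla F_2(W)\rangle\,ds. \tag{9}$$

Fix $s$, and compute the vectors of less than maximal depth from both $W$ and $W^{(s)}$. Together they form a scheme (5) of smaller depth, driven by $(W,W')$. It satisfies the hypothesis, because each copy has the original marginal law under (6). By induction it has a limit. Let $\mathcal D$ be its class of diagonal matrices.

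Differentiate with respect to one coordinate of all the $W_i$. By the chain rule, the Jacobian of $z^j$ is a sum of terms $X\tilde D$, with $X$ a chain and $\tilde D\in\mathcal D$. The Jacobian of $\varphi^j$ is a sum of terms $\tilde D$ and $DX\tilde D$, with $D$ centered. The centering comes from the hypothesis on the derivatives.

For chains $X$ and $X'$, the product $X\tilde DX'$ is a linear combination of $I$, of chains, and of terms $DX''$ and $X''D$ with $X''$ a chain and $D\in\mathcal D$. To see this, write $\tilde D$ as a centered matrix plus a multiple of $I$. In the second term, merge the two neighboring factors and split their product in the same way. Continue outward. By Lemma 5.1, $X\tilde DX'$ is thus a constant multiple of $I$ plus a flat matrix.

Let $Z_i=(W_i,z_i)$. The inner product of the gradients of two coordinates of $Z_i$, taken at $W^{(s)}$ and $W$, is therefore a constant plus the $i$th diagonal entry of a flat matrix. By (9) and dominated convergence in $s$, there is a fixed matrix $\Gamma$ such that

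$$\big\|E[Z_iF(Z_i)]-\Gamma\,E\nabla F(Z_i)\big\|\le\epsilon_i\sup\|\nabla F\|,\qquad\frac1N\sum_i\epsilon_i\to0 .$$

Linear $F$ show that $\Gamma$ is the limiting covariance. Complex exponentials then give the differential equation of the normal characteristic function, so $Z$ has limit $N(0,\Gamma)$. The block of $\Gamma$ between $W$ and $z$ vanishes, because $X\tilde D$ is flat.

To find the remaining block, apply (9) to $E[\varphi^j(\varphi^l)^\top]$. After the same reduction, each term of the integrand is either diagonal or of the form $E[DXD']$ with $D$ or $D'$ centered. By Lemma 5.1 the off-diagonal part has Frobenius norm $o(\sqrt N)$. The diagonal is given by the induction hypothesis. Hence, up to $o(\sqrt N)$ in Frobenius norm,

$$E[\varphi^j(\varphi^l)^\top]=(E\bar\varphi^j\bar\varphi^l)\,I,\qquad E[z^j(z^l)^\top]=(E\bar\varphi^j\bar\varphi^l)\,(a_ja_l)(K).$$

Since $(a_ja_l)(K)-(\int a_ja_l\,dH)I$ is flat, we obtain (6). ∎

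Both theorems use an approximate solution of (1). It is built by starting an iteration at its stationary law, a device used for example by Donoho and Montanari (2016).

Let $S_1,\dots,S_N$ be i.i.d. Bernoulli($\alpha$), independent of $(T,y)$. By adding or deleting points at random, we couple the training set with $\{i:S_i=1\}$ so that they differ in $o(N)$ points on average. Also define Gaussian responses $\tilde y_i=mT_i+\sqrt{1-m^2}\,\varepsilon_i$, with independent standard normal $\varepsilon_i$.

**Lemma 7.1** *Take either loss, with the constants of its solution of (3). For every $\epsilon>0$ there is a random $\omega\in\mathbb R^N$ for which, with $u_i=S_i[y_i-h(\omega_i)]$, the following hold.*

*(a) The array $(S,y,T,\omega)$ has limit $(\bar S,Y,T,\sigma G)$, where $\bar S$ is an independent Bernoulli($\alpha$) variable. Its averaged second moments converge as well.*

*(b) $\limsup N^{-1}E\|\omega+u-c(K+\nu I)u\|^2\le\epsilon$.*

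*(c) The array $(S,y,T,\omega,u)$ can be approximated arbitrarily well in $\limsup N^{-1}E\|\cdot\|^2$ by Lipschitz arrays with limits, in which the approximation of $u$ is odd in $W$.*

*For the square loss the same holds with $\tilde y$ and its scalar version in place of $y$ and $Y$.*

Proof: Let $W^1,\dots,W^4\in\mathbb R^N$ be the coordinate vectors of $W$. Represent $T=K^{1/2}W^1$, $y_i=\operatorname{sign}[\eta(T_i)+1-2\Phi(W_i^3)]$ and $\varepsilon=W^3$. Let $S_i$ be the indicator that $W^4_i$ lies in a suitable symmetric interval.

Write $g=g(v)$ and $b(t)=1-g^{-1}(t+v)^{-1}$. From (3), (8) and $\int(t+v)^{-2}dH\le g/v$ we get $1-vg=\theta\alpha\tau$ and

$$\int b\,dH=0,\qquad\int tb\,dH=\int(t+v)b^2dH=\rho^2,\qquad\int b^2dH\le\frac{\theta\alpha\tau}{1-\theta\alpha\tau}. \tag{10}$$

Start from $e^0=\sqrt v\,W^2$ and iterate

$$\xi^k=b(K)(T+e^k),\quad\omega^k=\frac\sigma\rho\xi^k,\quad u_i^k=S_i[y_i-h(\omega_i^k)],\quad e^{k+1}=\xi^k-T+\frac{u^k}{\alpha m}.$$

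Split each of $K^{1/2}$ and $b(K)K^{1/2}$ into a multiple of $I$ and a centered matrix. The iteration then has the form (5), apart from smoothness. Let bars denote the variables defined by (6).

*Stationarity.* Suppose $\bar e^k$ has variance $v$ and is orthogonal to $\bar W^1$, as it is for $k=0$. By (6) and (10), $(\bar T,\bar\xi^k)$ is distributed as $(T,\rho G)$, and it is independent of $(\bar W^3,\bar W^4)$. By (2), $\bar e^{k+1}$ is orthogonal to $\bar T$ and $\bar\xi^k$. Its variance is $q/(\alpha m^2)-(1-\rho^2)$, which equals $v$ by (3). Regressing $\bar W^1$ on $(\bar T,\bar\xi^k)$ shows that $\bar e^{k+1}$ is orthogonal to $\bar W^1$ too. So these statements hold for all $k$.

*Smoothing.* Replace the functions defining $y$ and $S$ by smooth bounded functions of the same parity, with bounded derivatives, that converge to them in Gaussian $L^4$. Replace $h$ likewise by odd 1-Lipschitz functions converging pointwise. At each step subtract from $e^{k+1}$ the linear combination of $T$ and $\xi^k$ that makes its two mean partial derivatives vanish under (6). Lemma 5.2 applies to the modified iteration.

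Now refine the approximation, and argue by induction on $k$. The covariances in (6) converge to those of the original iteration. The subtracted coefficients tend to zero, by Gaussian integration by parts, the orthogonality just proved, and the nonsingular covariance of $(\bar T,\bar\xi^k)$. The two iterations become close in $\limsup N^{-1}E\|\cdot\|^2$, because $\|b(K)\|$ is bounded, $h$ is Lipschitz, and the law of $T_i$ tends to $N(0,1)$ in total variation uniformly in $i$. Thus (a) and (c) hold for each $\omega^k$, and

$$N^{-1}E\|\xi^{k+1}-\xi^k\|^2\to\Delta_k:=E(\bar\xi^{k+1}-\bar\xi^k)^2 .$$

*Contraction.* For centered jointly normal $Z,Z'$ with equal variances,

$$E[F(Z)-F(Z')]^2\le EF'(Z)^2\;E(Z-Z')^2 .$$

This follows from the Hermite expansion and the inequality $1-t^j\le j(1-t)$ on $[-1,1]$. Apply it, given $\bar S$, to $F(\xi)=\xi-\bar Sh(\sigma\xi/\rho)/(\alpha m)$, for which $EF'^2=(1-\alpha\tau)/(\alpha\tau)$. By (6) and (10),

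$$\Delta_k\le\frac{\theta(1-\alpha\tau)}{1-\theta\alpha\tau}\Delta_{k-1}\le\theta\Delta_{k-1}.$$

So $\Delta_k\to0$.

Finally, multiply the relation $\xi^{k+1}=b(K)[\xi^k+u^k/(\alpha m)]$ by $g(K+vI)\sigma/\rho$. Using $\sigma/\rho=m/\tau$ and $c=g/(\alpha\tau)$, we obtain

$$\omega^k+u^k-c(K+\nu I)u^k=g\,(K+vI)(\omega^k-\omega^{k+1}).$$

This gives (b) for large $k$. For the square loss we used only the parity of $Y$ and the moments $EYT=m$, $EY^2=1$. Hence the proof also applies to $\tilde y$. ∎

**Proof of Theorem 3.2:** Multiply $Q,Q_0,Q_1$ by $1/(4\lambda)$, so that $\|Q_0-c_1(K+\nu_1I)\|_F^2=o(N)$. Let $V_i(f)=2(1-y_if)_+$ at training points and $V_i=0$ elsewhere. The SVM fit at the $N$ points is $\hat f=Q_0\hat a+\hat w$, where $(\hat a,\hat w)$ minimizes the convex function

$$J(a,w)=\sum_iV_i((Q_0a+w)_i)+\tfrac12a^\top Q_0a+\tfrac12w^\top Q_1^+w$$

over $a\in\mathbb R^N$ and $w$ in the range $\mathcal V$ of $Q_1$. Here $Q_1^+$ is the pseudoinverse.

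Take $\omega$ and $u$ from Lemma 7.1, and put $f^*=\omega+u$. An odd Lipschitz array has a bounded second moment matrix, by the Poincaré inequality. So (c) gives $E\|Au\|^2=o(N)$ for every nonrandom bounded $A$ with $\|A\|_F^2=o(N)$. Writing $P$ for the projection onto $\mathcal V$, we get

$$E\|Pu\|^2=o(N),\qquad\limsup N^{-1}E\|f^*-Q_0u\|^2\le\epsilon. \tag{11}$$

Let $s_i=S_i(1-|\omega_i|)_+$. Its limiting mean $\mu=\alpha E(1-\sigma|G|)_+$ is positive and does not depend on $\epsilon$. We claim that with probability tending to one,

$$\sum_is_i|w_i|\ge\tfrac12\gamma\mu\sqrt N\|w\|\qquad\text{for all }w\in\mathcal V. \tag{12}$$

Replace $s$ by a Lipschitz approximation $s'$ from (c). For fixed $w\in\mathcal V$ with $\|w\|=\sqrt N$, the average $N^{-1}\sum s_i'|w_i|$ is a $CN^{-1/2}$-Lipschitz function of $W$. Its mean is at least $0.9\gamma\mu$, uniformly in $w$, if the approximation is good and $N$ is large. By Gaussian concentration it exceeds $0.8\gamma\mu$ outside an event of probability $e^{-N/C}$. A union bound over a net of size $e^{o(N)}$ gives the bound $0.7\gamma\mu$ for all such $w$. Returning to $s$ costs at most $\|s-s'\|/\sqrt N$, which is arbitrarily small in probability. This proves (12).

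By (4), for every real $t$,

$$2S_i(1-y_i(f_i^*+t))_+-2S_i(1-y_if_i^*)_+\ge-u_it+s_i|t| .$$

Indeed, when $s_i>0$ we have $y_if_i^*=1$, and $y_iu_i$ lies at distance $s_i$ from the boundary of $[0,2]$.

Fix $\delta\in(0,1)$, and consider $(a,w)$ with $\|Q_0a\|+\|w\|=\delta\sqrt N$. Since each $V_i$ is 2-Lipschitz,

$$J(u+a,w)-J(u,0)\ge\sum_is_i|(Q_0a+w)_i|+\tfrac12a^\top Q_0a-u^\top w-4\sqrt N\|f^*-Q_0u\|-o_p(N).$$

The last term accounts for the points where the training set differs from $\{i:S_i=1\}$, and is uniform in $(a,w)$.

The first term on the right is nonnegative, and by (12) it is at least $\sqrt N(\gamma\mu\|w\|/2-\|Q_0a\|)$. The second is at least $\|Q_0a\|^2/C$. Their sum is therefore at least $\delta'N$, where $\delta'>0$ does not depend on $\epsilon$. By (11), for small $\epsilon$ and large $N$, the right side is positive for all such $(a,w)$ with probability as close to one as we wish.

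On that event convexity gives $\|\hat f-Q_0u\|\le\delta\sqrt N$. So $\|\hat f-f^*\|/\sqrt N$ can be made arbitrarily small in probability. Where $S_i=0$ we have $f_i^*=\omega_i$. Since $YG$ has no atom at zero, (a) gives $R\to P(YG<0)=r(\rho_1)$. The strict inequality follows from Lemma 3.2. ∎

**Proof of Theorem 3.1:** Let $Z_j$ be jointly normal standard variables with correlation matrix $\Gamma$. Hermite expansion and Schur's inequality give

$$\operatorname{Var}\sum_jF_j(Z_j)\le\|\Gamma\|\sum_j\operatorname{Var}F_j(Z_j). \tag{13}$$

In particular, the covariance matrix of $y$ is bounded.

*Step 1: least squares.* Apply Lemma 7.1 to the square loss. The vector $u$ is supported on $\{i:S_i=1\}$, and there $\omega_i+u_i=y_i$. Every principal submatrix of $K+\nu_0I$ has a bounded inverse. So by (b), $cu$ approximates the ridge coefficients in mean square, and $\omega$ approximates the ridge predictions where $S_i=0$. Passing to the actual training set changes the smoother by a bounded matrix of expected rank $o(N)$, independent of $y$. By (a), $R\to r(\rho_0)$.

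*Step 2: Gaussian responses.* Regard $S$ as a diagonal matrix. The covariance of $T$ given the $\tilde y_j$ with $S_j=1$ is

$$\Pi=K^{1/2}(I+K^{1/2}SK^{1/2}/\nu_0)^{-1}K^{1/2}\succeq K/C .$$

Chains with diagonal factors $S-\alpha I$ are flat, by Lemma 5.1 and smooth approximation of $S$. Expanding each factor into its centered and constant parts, we see that every polynomial in $K$ and $S$ has the form $\pi_0(I-S)+\pi_1S$ plus a flat matrix. The same holds for $\Pi$, which is a uniform norm limit of such polynomials.

By Step 1 applied to $\tilde y$, the conditional mean of $T_i$ is approximately $\omega_i/m$ where $S_i=0$. Hence $\pi_0=E(T-\rho_0G)^2=1-\rho_0^2$. Passing to the actual training set changes $\Pi$ by a flat matrix.

So there is $\epsilon_N\to0$ such that $\max|K_{ij}-\delta_{ij}|\le\epsilon_N$ and all but a vanishing expected fraction of the test points $o$ satisfy

$$|\Pi_{oo}-(1-\rho_0^2)|\le\epsilon_N,\qquad\max_{j\ne o}|\Pi_{oj}|\le\epsilon_N. \tag{14}$$

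It suffices to bound the error of $\operatorname{sign}(w_0+\sum w_jy_j)$ along an arbitrary sequence of training sets, test points satisfying (14), and weights. We may pass to subsequences.

Choose integers $k\to\infty$ with $k\epsilon_N\to0$ and $k<n$. Let $I$ index the $k$ largest $|w_j|$, let $w_*$ be the smallest of these absolute values, and let $J$ be the rest of the training set. We distinguish two cases, in the spirit of Servedio (2007).

*Step 3: the case $\|w_J\|\le k^{1/4}w_*$.* The vector $(T_o,T_I)$ is within $O(k\epsilon_N)$ of a standard normal vector in total variation. So $(y_o,y_I)$ is equally close to a vector of independent fair signs. If $w_J=0$, the error tends to $1/2$.

Otherwise $w_J^\top y_J=O_p(k^{1/4}w_*)$. A sum of $k$ independent fair signs with weights at least $w_*$ falls in an interval of length $w_*$ with probability $O(k^{-1/2})$ (Erdős, 1945). Hence $|w_0+w_I^\top y_I|>k^{1/3}w_*$ with probability tending to one. The rule then agrees asymptotically with a function of $y_I$, and its error tends to $1/2>r(\rho_0)$.

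*Step 4: the case $\|w_J\|>k^{1/4}w_*$.* Normalize so that $\|w_J\|=1$; then $\max_J|w_j|\to0$. Let $\mathcal F$ be generated by $(T_I,y_I)$. Let $U_0$ and $U_1$ be the residuals of $T_o$ and $mw_J^\top T_J$ after regression on $T_I$. We may assume that their covariance matrix converges. We show that, conditionally on $\mathcal F$,

$$Z_N=\sum_{j\in J}w_j(y_j-mT_j)$$

is asymptotically $N(0,1-m^2)$ and independent of $(U_0,U_1)$.

The function $\chi(t)=\eta(t)-mt$ contains only Hermite polynomials $H_l$ with $l\ge3$. Let $T_j'$ be the standardized residual of $T_j$ on $T_I$. By (13) and the continuity of dilations in $L^2$, standardizing each $T_j$ changes $\sum w_j\chi(T_j)$ by $o(1)$ in $L^2$.

We may then replace the standardized $T_j$ by $T_j'$. Indeed, the differences of the corresponding values of $\chi$ have uniformly vanishing variances. Their covariances are bounded by a constant times a sum of four absolute cubed correlations. The correlation matrices involved have bounded norms and off-diagonal entries $O(\epsilon_N)$, so the off-diagonal row sums of these cubes are $O(\epsilon_N)$. Thus

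$$Z_N=\sum_Jw_j\chi(T_j')+\sum_Jw_j[y_j-\eta(T_j)]+o_p(1). \tag{15}$$

Let $\Gamma$ be the correlation matrix of $T'$, and let $\Omega=\operatorname{diag}(w_J)$. For $l\ge3$, the sum $\sum w_jH_l(T_j')$ is a multiple Wiener–Itô integral with variance tending to $l!$. For $0<t<l$, the contraction of order $t$ of its kernel has squared norm

$$\operatorname{tr}\big[(\Omega\Gamma^{\circ t}\Omega\Gamma^{\circ(l-t)})^2\big]\le C\max_Jw_j^2\to0 .$$

A finite vector of multiple integrals with convergent covariances and vanishing contractions is asymptotically normal (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). The tail of the Hermite expansion is controlled by (13). So the first sum in (15) is asymptotically $N(0,E\eta(T)^2-m^2)$ and independent of $(U_0,U_1)$. These three variables are jointly independent of $\mathcal F$.

Given $(T,y_I)$, the second sum has independent, uniformly small terms. Its conditional variance tends in probability to $1-E\eta(T)^2$, by (13). Lindeberg's theorem completes the claim about $Z_N$.

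The rule is $\operatorname{sign}(B+U_1+Z_N)$ for an $\mathcal F$-measurable $B$, and its error is

$$\tfrac12-\tfrac12E[\eta(T_o)\operatorname{sign}(B+U_1+Z_N)].$$

We have $T_o-U_0\to0$ in probability, and $\eta$ may be approximated in $L^1$ by a bounded continuous function. The limit law of $U_1+Z_N$ is continuous, so the conditional convergence is uniform in $B$. Therefore the error changes by $o(1)$ if $y_J$ is replaced by $\tilde y_J$.

The new rule is a function of the training responses $\tilde y$, of $T_I$ and of $y_I$. Given these, $T_o$ is normal with variance

$$\Pi_{oo}-\Pi_{oI}\Pi_{II}^{-1}\Pi_{Io}=1-\rho_0^2+O(\epsilon_N+k\epsilon_N^2),$$

by (14) and $\Pi_{II}\succeq K_{II}/C$. Since $\eta$ is odd and nonnegative on $(0,\infty)$, the best such rule is the sign of the conditional mean of $T_o$. Its error tends to $r(\rho_0)$. ∎

**Proof of Corollary 4.1:** Put $\ell=1$ in the first case. Let $Q$ be the Gaussian kernel, with a parameter that converges to $\kappa$. We show that $Q$ is $e^{-\kappa}\kappa^\ell/\ell!$ times a kernel of type

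$$\nu(\kappa)=\sum_{j>\ell}\kappa^{j-\ell}\,\ell!/j! .$$

In the first case let $\Lambda=\operatorname{diag}(e^{-\kappa K_{ii}/2})$, whose entries tend uniformly to $e^{-\kappa/2}$. Take

$$Q_1=\Lambda\mathbf 1\mathbf 1^\top\Lambda,\qquad Q_0=\Lambda\sum_{j\ge1}\frac{\kappa^j}{j!}K^{\circ j}\,\Lambda .$$

This is the expansion studied by El Karoui (2010). The matrix $Q_0$ is bounded by Schur's inequality. It is within $o(\sqrt N)$ of $e^{-\kappa}[\kappa K+(e^\kappa-1-\kappa)I]$ in Frobenius norm, because $\sum_{i\ne j}K_{ij}^4=o(N)$. The condition on $Q_1$ is clear.

In Example 2.2,

$$Q(x,x')=\sum_I t^{|I|}(1-t)^{d-|I|}x_Ix'_I,\qquad t=\tfrac12(1-e^{-2\kappa/d})\sim\kappa/d .$$

Let $Q_1$ collect the terms with $|I|<\ell$, and $Q_0$ the others. Comparing coefficients gives $Q_0\preceq M\{t/(1-t)\}^\ell K\circ Q$, so $\|Q_0\|\le C\|K\|$. The terms with $|I|=\ell$ sum to $(e^{-\kappa}\kappa^\ell/\ell!+o(1))K$. Those with $|I|>\ell$ have a constant diagonal tending to $e^{-\kappa}\sum_{j>\ell}\kappa^j/j!$. By orthogonality, their off-diagonal part has expected squared Frobenius norm at most $N^2t^{\ell+1}=o(N)$.

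The range of $Q_1$ consists of values of polynomials $P$ of degree less than $\ell$, a space of dimension $M'=O(d^{\ell-1})$. Consider those with $EP^2=1$. Since $M'\log d=o(N)$, the matrix Chernoff bound gives $N^{-1}\sum P(x_i)^2\le2$ for all of them, with probability tending to one. Symmetrization and contraction give

$$E\sup_P\Big|N^{-1}\sum_i|P(x_i)|-E|P|\Big|\le4\sqrt{M'/N},$$

and $E|P|$ is bounded below by Bonami's inequality. This verifies the condition on $Q_1$.

The function $\nu(\kappa)$ increases continuously from 0 to $\infty$. Choose $\kappa$ with $\nu(\kappa)=\nu_1$, and set $\lambda=e^{-\kappa}\kappa^\ell/(4c_1\ell!)$. Theorem 3.2 applies to these parameters and to any sequence converging to them. The grids contain such a sequence, and $(n-n')/N\to\alpha$. By Hoeffding's inequality for sampling without replacement, the held out and test error rates differ by $o_p(1)$ uniformly over the grid. The second assertion follows. ∎
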